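\documentclass{elsart}
\usepackage{amsmath,amssymb}

\newcommand{\N}{\mathbb{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\PDL}{\textnormal{PDL}$(k,n)$}
\newcommand{\true}{\mathord{\mathtt{true}}}
\newcommand{\false}{\mathord{\mathtt{false}}}
\newcommand{\inc}{\mathrm{inc}}
\newcommand{\dec}{\mathrm{dec}}
\newcommand{\zero}{\mathrm{zero}}
\newcommand{\diam}[1]{\mathord{\langle#1\rangle}}
\newcommand{\bokz}[1]{\mathord{\lbrack#1\rbrack}}

\begin{document}

\begin{frontmatter}

\title{On the High Undecidability of PDL with Two-Phase Programs:
A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  Propositional Dynamic Logic (PDL) remains decidable when visibly
  pushdown automata are admitted as programs. G\"oller and Nowotka
  showed that for $k$-phase visibly pushdown automata with $n$ stacks,
  where $k,n\geq 2$, satisfiability is $\Sigma_1^1$-complete. Their
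  proof lays out a recurring tiling along a path. We give a shorter
  proof that needs no grid. In Minsky's classical simulation, two
  counters are emptied in turn, so the first error in a purported
  computation is visible within two phases. The resulting formula has
  four conjuncts, one atomic proposition and no tests. Apart from
  regular expressions, it uses two fixed deterministic automata with
  three states each.
\end{abstract}

\end{frontmatter}

\section{Introduction}
The modalities of Propositional Dynamic Logic (PDL), due to Fischer and
Ladner \cite{FL79}, are indexed by regular languages of program
executions. Recursion leads to non-regular languages, and some of these
are fatal for decidability. Harel, Pnueli, and Stavi \cite{HPS83} showed
this for the language of all words $a^mba^m$; see \cite{HKT00} for a
survey. On the positive side, L\"oding, Lutz, and Serre \cite{LLS07}
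proved that PDL stays decidable with the visibly pushdown automata of
Alur and Madhusudan \cite{AM04}, whose stack operations are dictated by
a fixed partition of the alphabet.

La Torre, Madhusudan, and Parlato \cite{LMP07} generalized these automata
to several stacks. The input of a $k$-phase multi-stack visibly pushdown
automaton ($k$-MVPA) must split into at most $k$ pieces, each of which
pops from at most one stack. They asked whether PDL over $k$-MVPAs is
decidable. G\"oller and Nowotka \cite{GN07} proved that satisfiability is
$\Sigma_1^1$-complete, even for deterministic automata with two phases
and two stacks.\footnote{A later note by the same authors \cite{GN08}
also answers the question, and its abstract announces undecidability. We
have seen only the opening of that note, so our comparisons refer to
\cite{GN07}.} Adapting an argument from \cite{HKT00}, they reduce from
the recurring tiling problem. They force a path that winds through the
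diagonals of the quadrant, reroute it so that a given tile recurs in the
first column, and locate the horizontal and vertical neighbors of each
cell on it. This takes six automata. Undecidability could also be
imported from PDL with the two languages $\{a^mb^m\mid m\geq0\}$ and
$\{b^ma^m\mid m\geq0\}$ (see \cite[Section~1]{Bed24} for this result of
Harel, Pnueli, and Stavi), but that would only move the encoding of
computations into the cited theorem.

This article gives a short direct proof of the theorem of G\"oller and
Nowotka, for all $k,n\geq2$. We start from the recurrence problem for
machines with two registers. The obstacle is the phase bound: between two
zero checks of one register, a machine may switch arbitrarily often
between decrementing the first register and decrementing the second.
Minsky's prime power encoding \cite[Chapter~14]{Min67}, normally used to
reduce the number of registers to two, removes this obstacle. It moves a
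single number back and forth between two counters, so that at most two
phases separate successive zero checks of the same counter. Hence a
formula can ask for an infinite sequence of counter operations of a
regular shape, and forbid errors by restarting a small automaton after
every zero check. No coordinates or neighbor relations occur, and the
infinite path and its recurrence are obtained in the same step.

Our contribution is this use of Minsky's encoding; the ingredients are
known. From \cite{GN07} we keep the alphabet, the blocks that pop one
stack while pushing the other, and the exclusion of bad factors by
formulas $\bokz{\Sigma^*c}\bokz{L}\false$. Schmitz and Zetzsche
\cite{SZ19}, for a different problem, also treat a machine as a regular
language of multiplications, divisions, and non-divisibility checks.
Axelsson et al.\ \cite{AHKLL10} encode two-counter machines with the help
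of automata inside modalities to prove model checking problems
undecidable. Beyond basic facts on regular languages, the only result
that our proof takes from the literature is Theorem~\ref{T Recurrence}.

Sections \ref{S Automata} and \ref{S Logic} define the automata and the
logic. Section \ref{S Proof} proves both bounds.

\section{Visibly Pushdown Automata with $k$ Phases}\label{S Automata}
The definitions in this section and the next agree with those in
\cite{GN07}. An {\em $n$-stack call-return alphabet} is a finite alphabet
$\Sigma$ that is divided into disjoint sets: the {\em calls} $\Sigma_c^i$
and the {\em returns} $\Sigma_r^i$ of each stack $i\in\{1,\ldots,n\}$,
and the {\em internal} letters.

\begin{defn}
A {\em multi-stack visibly pushdown automaton} (MVPA)
$M=(Q,Q_I,\Gamma,\delta,Q_F)$ has a finite set $Q$ of states, initial and
final states $Q_I,Q_F\subseteq Q$, a finite stack alphabet $\Gamma$ with
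a bottom symbol $\bot$, and a set $\delta$ of transitions. A transition
that reads $a$ and leads from $q$ to $q'$ has one of three forms:
\begin{itemize}
\item $(q,a,q',\gamma)$ with $a\in\Sigma_c^i$ and $\gamma\neq\bot$, which
  pushes $\gamma$ onto stack $i$,
\item $(q,a,\gamma,q')$ with $a\in\Sigma_r^i$, which requires $\gamma$ on
  top of stack $i$ and pops it unless $\gamma=\bot$,
\item $(q,a,q')$ with $a$ internal, which leaves the stacks alone.
\end{itemize}
\end{defn}
A {\em run} begins in an initial state with just $\bot$ on every stack
and takes one transition per input letter. It is {\em accepting} if it
ends in a final state. Observe that a return can be read on an empty
stack. We write stacks with the top on the left. The automaton is
{\em deterministic} if it has one initial state and at most one
transition for each state, letter and, in the case of a return, top
symbol.

A {\em phase} is a word whose returns all belong to the same stack, and a
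{\em $k$-phase} is a product of at most $k$ phases.
\begin{defn}
A {\em $k$-MVPA} is an MVPA $M$ whose language $L(M)$ is taken to be the
set of $k$-phases on which $M$ has an accepting run.
\end{defn}

\section{PDL with $k$-MVPAs as Programs}\label{S Logic}
The formulas of \PDL\ over an $n$-stack call-return alphabet $\Sigma$ are
given by
\[
  \varphi\quad::=\quad\true\ \mid\ p\ \mid\ \neg\varphi\ \mid\
  \varphi\vee\varphi\ \mid\ \diam{\chi}\varphi .
\]
Here $p$ is an atomic proposition, and $\chi$ is a regular expression or
a $k$-MVPA over $\Sigma$ and finitely many {\em tests} $\psi?$, where
$\psi$ is a formula. Tests count as internal letters. As usual,
$\bokz{\chi}\varphi$ stands for $\neg\diam{\chi}\neg\varphi$, and
$\false$, $\wedge$, $\rightarrow$ are abbreviations.

A {\em Kripke structure} $K$ consists of a set of worlds, a binary
relation $\rightarrow_a$ on the worlds for each $a\in\Sigma$, and a set
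of true atomic propositions at each world. A {\em path} labeled by a
finite or infinite word $\tau_1\tau_2\cdots$ is a sequence of worlds
$x_0,x_1,\ldots$ such that $x_{t-1}\rightarrow_{\tau_t}x_t$ if
$\tau_t\in\Sigma$, whereas $x_{t-1}=x_t$ and $(K,x_t)\models\psi$ if
$\tau_t=\psi?$. We put $(K,x)\models\diam{\chi}\varphi$ if some path that
starts in $x$ and is labeled by a word of $L(\chi)$ ends in a world
satisfying $\varphi$. The other clauses are the boolean ones. An instance
of the {\em satisfiability problem} is a formula together with its
alphabet, and the question is whether it holds at some world of some
Kripke structure.

With a single stack, satisfiability is decidable \cite{LLS07}. Like the
lower bound of \cite{GN07}, ours concerns $k,n\geq2$.

\section{$\Sigma_1^1$-Completeness for $k,n\geq 2$}\label{S Proof}
The upper bound is the standard countable model argument, cf.\
\cite{HKT00}. Suppose $(K,x)\models\varphi$, and count formulas inside
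tests as subformulas. For each world $y$ and each subformula
$\diam{\chi}\psi$ true at $y$, choose a witnessing path. Closing $\{x\}$
under these choices gives a countable set $Y$. Restricting $K$ to $Y$
preserves the truth values of all subformulas on $Y$, by induction: the
chosen witnesses survive, and a witness in the restriction is a witness
in $K$. So $\varphi$ is satisfiable if and only if there are a set
$X\subseteq\N$, relations $\rightarrow_a$ on $X$, and a truth set
$X_\psi\subseteq X$ for each subformula $\psi$, such that
$X_\varphi\neq\emptyset$ and the semantic clauses hold. This condition on
the sets and relations is arithmetical, uniformly in $\varphi$, because
finite paths can be coded by numbers and membership in $L(\chi)$ is
decidable. Hence satisfiability is in $\Sigma_1^1$.

We turn to the lower bound. A {\em register machine} $\A$ is a finite
directed graph with a start vertex $s_0$, whose edges are labeled by
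instructions $\inc_r$, $\dec_r$, and $\zero_r$. It has two registers over
$\N$, which we index by the primes $r\in\{2,3\}$. The instruction
$\inc_r$ increments register $r$ and is always enabled, $\dec_r$
decrements it and is enabled if it is positive, and $\zero_r$ changes
nothing and is enabled if it is $0$. A {\em recurring computation} is an
infinite walk from $s_0$ that visits $s_0$ infinitely often and whose
instructions are enabled in turn when both registers start at $0$.

\begin{thm}[\cite{AH94}]\label{T Recurrence}
It is $\Sigma_1^1$-hard to decide whether a given register machine has a
recurring computation.
\end{thm}
The machines in \cite{AH94} use conditional jumps. In our format, the
branch for a nonzero register is $\dec_r$ followed by $\inc_r$.

From now on fix $k,n\geq2$ and a register machine $\A$. We use the
alphabet $\Sigma=\{a_1,b_1,z_1,a_2,b_2,z_2\}$, where $a_i$ is a call and
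$b_i$ a return of stack $i$, and $z_i$ is internal. Further stacks are
not used. We also read the letters as operations on two {\em counters},
not to be confused with the registers of $\A$:
\begin{itemize}
\item $a_i$ increments counter $i$,
\item $b_i$ decrements counter $i$, and {\em blocks} if its value is $0$,
\item $z_i$ changes nothing, and {\em blocks} if the value of counter $i$
  is not $0$.
\end{itemize}
A word is {\em executable} from a pair of counter values if none of its
letters blocks. A finite word is an {\em $i$-error} if its last letter is
the first one to block when counter $i$ starts at $0$ and the letters of
the other counter are ignored.

\begin{prop}\label{P Automata}
For $i\in\{1,2\}$ there is a deterministic $k$-MVPA $M_i$ with three
states whose language consists of the $i$-errors that are $k$-phases.
\end{prop}
\begin{pf}
Let $Q=\Gamma=\{0,1,\bot\}$, with initial state $0$ and final state
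$\bot$, and put $j=3-i$. For $q\in\{0,1\}$ and $\gamma\in\Gamma$ the
transitions are
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
  (q,a_i,1,q), & (q,b_i,\gamma,\gamma), & (0,z_i,0),\quad(1,z_i,\bot),\\
  (q,a_j,q,0), & (q,b_j,\gamma,q),      & (q,z_j,q).
\end{array}
\]
Until a letter blocks on counter $i$, the state followed by the content
of stack $i$ spells $1^m0\bot$, where $m$ is the value of that counter.
Indeed, this holds initially, $a_i$ puts a $1$ in front, and $b_i$ with
$m>0$ deletes the first symbol, while $z_i$ with $m=0$ and the letters
$a_j,b_j,z_j$ leave this word unchanged. The remaining cases, $b_i$ with
$m=0$ and $z_i$ with $m>0$, are those in which the letter blocks. In both
of them $M_i$ enters the final state, which has no outgoing transition.
\qed\end{pf}

Following Minsky, we represent register contents $m_2,m_3$ by the
{\em code} $N=2^{m_2}3^{m_3}$. Then $\inc_r$ multiplies $N$ by $r$,
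$\dec_r$ requires $r\mid N$ and divides by $r$, and $\zero_r$ requires
$r\nmid N$. Accordingly, define the regular languages
\begin{gather*}
  D(\inc_r)=(b_1a_2^r)^*,\qquad D(\dec_r)=(b_1^ra_2)^*,\\
  D(\zero_r)=\{(b_1a_2)^m : r\nmid m\},
\end{gather*}
and for every instruction $\iota$ let
\[
  E(\iota)\quad=\quad D(\iota)\,z_1\,(b_2a_1)^*\,z_2 .
\]
Let $R$ be the union of the languages $E(\iota_1)\cdots E(\iota_m)$,
where $m\geq1$ and $\iota_1\cdots\iota_m$ labels a walk from $s_0$ to
$s_0$ in $\A$. Since $R$ arises from a regular language by a regular
substitution, a regular expression for it can be computed from $\A$. Let
\[
  W\quad=\quad z_1a_1z_2\,R^\omega .
\]

\begin{prop}\label{P Minsky}
The machine $\A$ has a recurring computation if and only if some word of
$W$ is executable from $(0,0)$.
\end{prop}
\begin{pf}
Let the counters hold $(N,0)$, where $N$ is a code. A word of
$D(\iota)z_1$ is executable exactly if it contains $N$ letters $b_1$. By
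the definition of $D(\iota)$, such a word exists exactly if $\iota$ is
enabled at $N$, and then it leads to $(0,N')$, where $N'$ is the code
after $\iota$. From there the only executable word of $(b_2a_1)^*z_2$ is
$(b_2a_1)^{N'}z_2$. So $E(\iota)$ contains a word executable from $(N,0)$
if and only if $\iota$ is enabled at $N$, and any such word leads to
$(N',0)$.

The prefix $z_1a_1z_2$ leads from $(0,0)$ to $(1,0)$, and $1$ is the
initial code. Moreover, $R^\omega$ is the union of the products
$E(\iota_1)E(\iota_2)\cdots$ over the label sequences of all walks from
$s_0$ that visit $s_0$ infinitely often. Applying the first paragraph
factor by factor, we see that such a product contains a word executable
from $(1,0)$ if and only if the walk is a recurring computation.
\qed\end{pf}

The purpose of the encoding is that zero checks now alternate. With
$P_1=\{b_1,a_2\}^*$ and $P_2=\{b_2,a_1\}^*$, whose words are phases, we
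have
\begin{equation}\label{E Shape}
  W\quad\subseteq\quad(z_1\,P_2\,z_2\,P_1)^\omega .
\end{equation}
Take an atomic proposition $p$ and let
\begin{align*}
  \varphi\quad=\quad
  &\diam{z_1a_1z_2}p\ \wedge\ \bokz{\Sigma^*}(p\rightarrow\diam{R}p)\\
  &\wedge\ \bokz{\Sigma^*z_1}\bokz{M_1}\false
   \ \wedge\ \bokz{\Sigma^*z_2}\bokz{M_2}\false .
\end{align*}

\begin{lem}\label{L Equivalence}
Some word of $W$ is executable from $(0,0)$ if and only if $\varphi$ is
satisfiable.
\end{lem}
\begin{pf}\ \\
\emph{only-if:} Let $w=z_1a_1z_2u_1u_2\cdots$ be executable from $(0,0)$,
with all $u_t\in R$. Take the finite prefixes of $w$ as worlds, with
$u\rightarrow_a ua$ whenever $ua$ is a prefix. Let $p$ hold exactly at
the worlds $z_1a_1z_2u_1\cdots u_t$ with $t\geq0$. Then the empty prefix
satisfies the first two conjuncts. If $uz_iv$ is a prefix of $w$, then
counter $i$ is $0$ after $uz_i$ and no letter of $v$ blocks. So $v$ is
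not an $i$-error, and $v\notin L(M_i)$ by Proposition~\ref{P Automata}.
This gives the other two conjuncts.

\emph{if:} Let $(K,x)\models\varphi$. Using the first conjunct once and
the second one repeatedly, we obtain an infinite path from $x$ that is
labeled by some $w\in W$. Suppose that $w$ is not executable from
$(0,0)$, and let its first blocking letter belong to counter $i$. This
letter comes after the prefix $z_1a_1z_2$. Hence the prefix of $w$ that
ends with it can be written as $uz_iv$, where the displayed $z_i$ is the
last one strictly before the blocking letter. That $z_i$ did not block,
so counter $i$ is $0$ after $uz_i$, and $v$ is an $i$-error.
By~(\ref{E Shape}), $v$ is a prefix of a word in $P_jz_jP_iz_i$, where
$j=3-i$. So $v$ is a $2$-phase, and $v\in L(M_i)$ by
Proposition~\ref{P Automata}. This contradicts
$(K,x)\models\bokz{\Sigma^*z_i}\bokz{M_i}\false$.
\qed\end{pf}

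The formula $\varphi$ is computable from $\A$. By
Proposition~\ref{P Minsky} and Lemma~\ref{L Equivalence}, it is
satisfiable exactly if $\A$ has a recurring computation. Together with
Theorem~\ref{T Recurrence} and the upper bound, this proves the theorem
of G\"oller and Nowotka in the following form.

\begin{thm}
For all $k,n\geq2$, the satisfiability problem of \PDL\ is
$\Sigma_1^1$-complete. It is already $\Sigma_1^1$-hard for test-free
formulas with six atomic programs and one atomic proposition, in which
every program is a regular expression or one of the deterministic
three-state automata $M_1$ and $M_2$.
\end{thm}

\end{document}
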